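\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}

\begin{document}
\begin{frontmatter}

\title{\textbf{Topology-Blind Event-Triggered Pinning Impulsive Control of Undirected Networks with Actuation Delays: Self-Tuned Gains and a Network-Independent Delay Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct one adaptive event-triggered impulsive controller that globally stabilizes every connected undirected network of $L$-Lipschitz nodes with identity inner coupling, provided the spectral pinning condition holds with margin $\varepsilon L$. Each pinned node knows $L$, $\varepsilon$ and the time, measures its own state without noise, and receives no messages. It knows nothing else about the network. The actuation delays may be unknown, time-varying and different at each node, up to $c_0\varepsilon^6/L$, where $c_0$ is a very small absolute constant. The same quantity bounds the inter-event times from below. For fixed $\varepsilon$, the order $1/L$ is optimal even among centralized controllers that know the graph. The nodes find their gains by a local probing rule, analyzed by potential theory.
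\end{abstract}

\end{frontmatter}

\section{Introduction}

Pinning control stabilizes a network by acting on some of its nodes and relying on the coupling for the rest \cite{CLL}. The standard hypothesis is that the smallest eigenvalue of the grounded Laplacian, multiplied by the coupling strength, exceeds the growth rate of a node (see, e.g., \cite{Liu}). We write this as $\Lambda<0$. The method is meant for large networks, whose size and topology are often unknown. One would therefore like to attach the same device to each pinned node and have it work whenever $\Lambda<0$.

Without delay, event-triggered impulses provide such a device. In the scheme of Zhang \cite{Zhang}, a pinned node shrinks its state whenever that state reaches a decaying threshold, and any gain in $(0,1)$ works. A node that is responsible for a large part of the network compensates by firing more often. Actuation delays were introduced for a single system in \cite{ZB} and for pinned networks by Astri, Saleem and Zhang \cite{ASZ}. Their gain condition uses global network data. For identity inner coupling, their admissible delay is at most
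\begin{equation}\label{eq:old}
\Big(L+\sqrt{2l}\;c\max_{i\le l}|a_{ii}|\Big)^{-1},
\end{equation}
where $L$ is the Lipschitz constant, $l$ the number of pinned nodes, $c$ the coupling strength and $|a_{ii}|$ the weighted degree. They list adaptive or distributed mechanisms, heterogeneous nodes and time-varying delays among their open directions.

Other delay bounds for pinned linear networks are expressed through the pinning gain or the Laplacian spectrum \cite{LuAtay,Pirani}. Adaptive pinning \cite{ZLL} and decentralized high-gain adaptation \cite{GS} avoid such data by raising gains until the error disappears. This reasoning fails under delay, because a large delayed gain destabilizes even one node. Switching controllers \cite{Mar,FB} search through a list of candidate designs. Here a candidate is a vector of $l$ gains, so a grid of candidates has size exponential in $l$, and the search would have to be coordinated among anonymous nodes.

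The difficulty is that the gains are constrained from both sides. An impulse that is large enough for one part of the network can be far too large for another. Moreover, the right gain for a node depends on the gains chosen by the other pinned nodes, which it cannot observe.

This paper shows that the nodes can solve this problem themselves. We consider connected undirected networks with identity inner coupling, possibly different $L$-Lipschitz nodes, and $\Lambda\preceq-\varepsilon LI$ for some $\varepsilon\in(0,1]$. The pinned nodes share a clock and measure their own states exactly. The results are as follows.
\begin{enumerate}[label=(\roman*)]
\item One controller, designed from $L$ and $\varepsilon$ alone, makes every such network globally asymptotically stable with exponential rate $\varepsilon L/2$. It tolerates arbitrary delays up to $\tau=c_0\varepsilon^6/L$, and its inter-event times are at least $\tau$ (Theorem~\ref{thm:main}). The network affects the transient, but not the rate or $\tau$.
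\item If upper bounds on the number of nodes and on the initial states are available, one tuning phase suffices. Its duration is logarithmic, and the transient is polynomial, in the bound on the number of nodes (Theorem~\ref{thm:known}).
\item No causal impulsive controller handles all $L$-Lipschitz nodes when the delay is at least $4/L$, even if it knows the graph and measures every state (Proposition~\ref{prop:lower}).
\end{enumerate}
For fixed $\varepsilon$, ignorance of the network and the absence of communication thus cost only a constant factor in the admissible delay. We know of no earlier pinning controller with this property. Our constant $c_0$ is very small, so the improvement over \eqref{eq:old} concerns scaling and not numerical values on small networks.

Several ingredients have known origins. The tuning rule resembles increase--decrease congestion control \cite{CJ} and distributed power control \cite{FM}. It aims at an equilibrium measure of the pinned set \cite{FOT}, and we use the classical fact that a bounded potential gives a bound on quadratic forms \cite{SV}. Restarting after a failed test comes from switching control \cite{Mar,FB}, and signalling through the plant appears in \cite{KHY}. Lyapunov stability is deduced from a decaying envelope as in \cite[Lemma~2]{ASZ}.

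Section~\ref{Sec2} describes the network and the controller. Section~\ref{Sec3} contains the results and their proofs. Section~\ref{Sec4} works out an example, and Section~\ref{Sec5} concludes.

\textit{Notation.} The Euclidean and spectral norms are written $\|\cdot\|$. Inequalities $\le$ between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. The all-ones vector is $\one$, the coordinate vectors of $\mathbb R^N$ are $e_i$, and $\ee$ is the first coordinate vector of $\mathbb R^n$. An $N\times N$ matrix $M$ acts on $z=(z_1,\dots,z_N)\in(\mathbb R^n)^N$ as $M\otimes I_n$, and $|z|=(\|z_1\|,\dots,\|z_N\|)^T$. The Dirac mass at $s$ is $\delta_s$. The letter $C$ denotes positive constants that depend only on $\varepsilon$.

\section{Preliminaries}\label{Sec2}

Consider the network
\begin{equation}\label{eq:network}
\dot x_i(t)=f_i(t,x_i(t))+c\sum_{j=1}^N a_{ij}x_j(t)+u_i(t),\qquad i=1,\dots,N,\quad t\ge0,
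\end{equation}
where $x_i\in\mathbb R^n$ and $c>0$. The matrix $A=(a_{ij})$ is symmetric, with nonnegative off-diagonal entries and zero row sums, and its graph is connected. Nodes $1,\dots,l$ are pinned, where $l\ge1$, and $u_i=0$ for $i>l$. Matrices are partitioned accordingly, so $A_{22}$ is the block of the unpinned nodes.

\begin{assumption}\label{as:f}
Each $f_i$ is piecewise continuous in $t$, and $f_i(t,0)=0$. There are constants $L>0$ and $\gamma\in[0,L]$ such that, for all $i,t,x,y$,
\[
\|f_i(t,x)-f_i(t,y)\|\le L\|x-y\|,\qquad x^Tf_i(t,x)\le\gamma\|x\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:pin}
For some $\varepsilon\in(0,1]$, we have $\Lambda:=\gamma I+cA_{22}\preceq-\varepsilon LI$. This is vacuous if $l=N$.
\end{assumption}

At each of its event times, a pinned node issues a vector, which is added to its state after a delay. The delays are arbitrary numbers in $[0,\tau]$. They may differ from one impulse to the next and are unknown to the nodes. Define
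\begin{equation}\label{eq:const}
\begin{gathered}
\eta=\frac{\varepsilon}{100},\qquad T=\frac{\eta}{2L},\qquad \beta=25\eta^2,\qquad h=\frac{\eta^5}{300},\\
g=\frac{3}{\eta^2},\qquad \varrho=\frac2\eta,\qquad H=\Big\lceil\ln\frac1\eta\Big\rceil .
\end{gathered}
\end{equation}
The delay bound is
\begin{equation}\label{eq:tau}
\tau=hT=\frac{c_0\varepsilon^6}{L},\qquad c_0=\frac1{6\cdot10^{14}} .
\end{equation}

Fix any unit of amplitude $\alpha>0$, common to all nodes, and put
\[
z(t)=\alpha^{-1}e^{\beta t}x(Tt),\qquad Q=-cTA .
\]
Times are measured in units of $T$ whenever we work with $z$. Between impulses,
\begin{equation}\label{eq:z}
\dot z=-Qz+F(t,z),\qquad F_i(t,z_i)=\beta z_i+T\alpha^{-1}e^{\beta t}f_i(Tt,\alpha e^{-\beta t}z_i).
\end{equation}
Each $F_i$ vanishes at zero, is $\eta$-Lipschitz, and satisfies $z_i^TF_i\le\bar\gamma\|z_i\|^2$, where $\bar\gamma=\gamma T+\beta$. We say that node $i$ \emph{commands} $v$ at time $t$ if it issues the physical impulse $\alpha e^{-\beta t}v$. Then $z_i$ jumps by $e^{\beta(s-t)}v$ at some time $s\in[t,t+h]$.

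The controller uses only time integrals of $z_i$, so the order of simultaneous jumps is immaterial. When a task starts at time $s$, the symbol $z(s)$ denotes the state after the earlier commands due by time $s$ have been executed, and before any command of the new task. Every pinned node runs the same program, which has three parts.

\medskip\noindent\textbf{Calibration} (start $s$, amplitude $b_0$, $m$ rounds).
Set $\kappa_i^0=1$ and $b_r=\varrho^rb_0$. In round $r=0,\dots,m-1$, the node commands $b_r\kappa_i^r\ee$ at time $s+rH$ and computes
\begin{equation}\label{eq:rule}
\hat\psi_i^r=\frac1{b_r}\int_0^He^{-t}\,\ee^Tz_i(s+rH+t)\,dt,\qquad
\kappa_i^{r+1}=\begin{cases}(1+\eta)\kappa_i^r,&\hat\psi_i^r<1,\\ \kappa_i^r/2,&\hat\psi_i^r\ge1.\end{cases}
\end{equation}
At time $s+mH$ it adopts the gain
\begin{equation}\label{eq:gain}
d_i=\frac{2}{\eta^2m}\sum_{r=0}^{m-1}\kappa_i^r .
\end{equation}

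\medskip\noindent\textbf{Regulation} (start $s$, gain $d_i$).
The node runs the filter $\dot q_i=-q_i+z_i$ with $q_i(s)=0$. With $t_0^{(i)}=s$, its event times are
\begin{equation}\label{eq:trigger}
t_{k+1}^{(i)}=\inf\Big\{t\ge t_k^{(i)}+h:\ \Big\|\int_{t_k^{(i)}}^tq_i(r)\,dr\Big\|\ge he^{-\beta t}\Big\}.
\end{equation}
At time $t_{k+1}^{(i)}$ it commands $-d_i\int_{t_k^{(i)}}^{t_{k+1}^{(i)}}q_i(r)\,dr$.

\medskip\noindent\textbf{Supervision.}
Let $\Theta_j=\varrho^{5^j}$ for $j\ge0$, so that $\Theta_{j+1}=\Theta_j^5$. The node has a level, initially $0$, and it issues nothing at level $0$. At each integer time $k\ge1$ it computes
\[
M_i(k)=\int_{k-1}^k\|z_i(t)\|\,dt
\]
and moves to the least level $j$, not below its present one, for which $M_i(k)\le\Theta_j$. If the level changes, the node abandons its task and starts a new one at time $k+h$.
\begin{itemize}
\item If $j$ is odd, it commands the \emph{beacon} $\Theta_j^2\ee$ once and then waits.
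\item If $j$ is even, it calibrates with $b_0=\Theta_{j-1}^3$ and $m=5^{j-1}$, and then regulates. Commands of norm greater than $\Theta_j$ are discarded.
\end{itemize}

By construction, the commands of each node are at least $h$ apart. The closed-loop solution therefore exists for all time.

\begin{remark}
As in \cite{ASZ}, the trigger \eqref{eq:trigger} is node-wise, has a decaying threshold, and waits one full delay after each event. It differs in using filtered measurements and in allowing gains that grow with the network. None of $N$, $l$, $A$, $c$ and $\gamma$ appears in the program. The nodes influence one another only through the physical coupling in \eqref{eq:network}.
\end{remark}

\section{Main Results}\label{Sec3}

Assumptions~\ref{as:f} and~\ref{as:pin} are in force in all the lemmas. Let
\[
S(t)=e^{-tQ},\qquad G=(I+Q)^{-1}=\int_0^\infty e^{-t}S(t)\,dt,\qquad \lambda_*=\bar\gamma+10\eta^2 .
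\]
The matrices $S(t)$ and $G$ are symmetric and nonnegative, and their rows sum to one. Since $\eta\le1/100$ and $0\le\gamma T\le\eta/2$,
\begin{equation}\label{eq:lambda}
Q_{22}\succeq\lambda I\quad\text{with}\quad\lambda:=\gamma T+50\eta^2\le\eta,\qquad 35\eta^2\le\lambda_*=\lambda-15\eta^2\le\eta .
\end{equation}
The vectors $\kappa^r$ and $d$ are extended by zero to the unpinned nodes, and $D=\operatorname{diag}(d)$. The purpose of calibration is to achieve
\begin{equation}\label{eq:good}
D\preceq g(I+Q)\qquad\text{and}\qquad Q+D\succeq\lambda_*I .
\end{equation}
The first inequality makes the gains small enough for the delay. The second makes them large enough for the node dynamics. We begin with two elementary estimates.

\begin{lemma}\label{lm:compare}
Fix $s$, and let the subsequent jumps of $z$ be $J_k\in\mathbb R^n$, at times $s_k\ge s$ and nodes $i_k$. Let $\hat z$ be the solution with the same initial state and jumps but with $F=0$, and let
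\[
\bar z(t)=S(t-s)|z(s)|+\sum_{s_k\le t}\|J_k\|\,S(t-s_k)e_{i_k}.
\]
Then $|\hat z(t)|\le\bar z(t)$ and $|z(t)-\hat z(t)|\le(e^{\eta(t-s)}-1)\bar z(t)$.
\end{lemma}

\begin{proof}
The first bound holds because $S(t)\ge0$. Variation of constants gives
\[
|z(t)-\hat z(t)|\le\eta\int_s^tS(t-r)\big(\bar z(r)+|z(r)-\hat z(r)|\big)\,dr .
\]
Iterating this inequality and using $S(t-r)\bar z(r)\le\bar z(t)$ gives the exponential series.
\end{proof}

\begin{lemma}\label{lm:coercive}
Let $D\ge0$ be diagonal and supported on the pinned nodes, and let $R=(I+Q+D)^{-1}$. If $(R\one)_i\le12\eta$ for all $i\le l$, then $Q+D\succeq\lambda_*I$.
\end{lemma}

\begin{proof}
Let $R_0$ be $(I+Q_{22})^{-1}$, extended by zero. Both $R$ and $R_0$ are nonnegative. For a vector $b$, the unpinned block of $(R-R_0)b$ equals $(I+Q_{22})^{-1}(-Q_{21})$ applied to the pinned block of $Rb$. Hence $R\ge R_0$. Taking $b=\one$ and using $-Q_{21}\one=Q_{22}\one$, we get
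\[
(R-R_0)\one\le12\eta\,(I-R_0)\one
\]
on the unpinned nodes. On the pinned nodes this inequality is the hypothesis.

The symmetric matrix $12\eta(I-R_0)-(R-R_0)$ thus has nonpositive off-diagonal entries and nonnegative row sums, so it is positive semidefinite. Therefore
\[
Q+D\succeq I-R\succeq(1-12\eta)(I-R_0)\succeq(1-12\eta)\frac{\lambda}{1+\lambda}I .
\]
By \eqref{eq:lambda}, the last coefficient is at least $\lambda-13\eta^2\ge\lambda_*$.
\end{proof}

The next lemma is the central step. It shows that the local rule \eqref{eq:rule} solves the two global matrix inequalities \eqref{eq:good} in a logarithmic number of rounds.

\begin{lemma}\label{lm:calibration}
Suppose all pinned nodes start calibration at the same time $s$, with the same $b_0$ and $m$, and no earlier command is pending. If
\begin{equation}\label{eq:calhyp}
G|z(s)|\le\eta b_0\one\qquad\text{and}\qquad m\ge\frac2\eta\ln(2N),
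\end{equation}
then the gains \eqref{eq:gain} satisfy \eqref{eq:good}. During calibration, $\|z\|$ and the norms of all commands are at most $Nb_m$.
\end{lemma}

\begin{proof}
Put $\psi^r=G\kappa^r$. We prove by induction that, for $0\le r\le m$,
\begin{equation}\label{eq:induction}
G|z(s+rH)|\le\eta b_r\one,\qquad \psi^r\le(1+7\eta)\one .
\end{equation}
For $r=0$ this follows from \eqref{eq:calhyp} and $G\one=\one$. Assume it for some $r<m$, and measure time from the start of round $r$.

\emph{Step 1: the readings approximate $\psi^r$.}
Apply Lemma~\ref{lm:compare} to this round, and continue $\hat z$ and $\bar z$ beyond time $H$ without further jumps. Let $U(t)=\int_t^\infty e^{-t'}\bar z(t')\,dt'$. Then
\[
U(0)\le G|z(0)|+e^{h}b_r\psi^r\le1.1\,e^{-h}b_r\one .
\]
All probes have been executed by time $h$. For $t\ge h$ we therefore have
\[
U(t)=e^{-t}G\bar z(t)=e^{h-t}S(t-h)U(h).
\]
Since $U$ is nonincreasing, it follows that
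\begin{equation}\label{eq:tail}
U(t)\le1.1\,b_re^{-t}\one\qquad\text{for all }t\ge0 .
\end{equation}

If the probe of node $j$ is executed at time $s_j\in[0,h]$, then
\[
\int_0^\infty e^{-t}\hat z_i(t)\,dt=(Gz(0))_i+b_r\sum_jG_{ij}\kappa_j^re^{-(1-\beta)s_j}\ee .
\]
This differs from $b_r\psi_i^r\ee$ by at most $(\eta+1.1h)b_r$. By \eqref{eq:tail}, stopping the integral at $H$ changes it by at most $1.1\eta b_r$. Replacing $\hat z$ by $z$ on $[0,H]$ changes it by at most
\[
\int_0^\infty(e^{\eta t}-1)e^{-t}\bar z_i(t)\,dt=\int_0^\infty\eta e^{\eta t}U_i(t)\,dt\le\frac{1.1\,\eta}{1-\eta}\,b_r .
\]
Adding the three errors gives
\begin{equation}\label{eq:reading}
|\hat\psi_i^r-\psi_i^r|\le4\eta,\qquad i\le l .
\end{equation}
Also, $\eta H\le0.06$, so
\[
G|z(H)|\le e^{\eta H}e^HU(H)\le2b_r\one=\eta b_{r+1}\one .
\]
This is the first part of \eqref{eq:induction} for $r+1$.

\emph{Step 2: simultaneous updates do not overshoot.}
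Let $\varphi$ be the concave piecewise linear function with $\varphi(0)=0$, slope $1+\eta$ on $[0,1+4\eta]$, and slope $1/2$ afterwards. Write $\varphi'$ for its right derivative and $\psi$ for $\psi^r$. By \eqref{eq:reading}, a pinned node with $\psi_i\ge1+4\eta$ halves its weight. Hence $\kappa_i^{r+1}\le\varphi'(\psi_i)\kappa_i^r$ for every $i$.

Concavity gives $\varphi(\psi_i)-\varphi(\psi_j)\ge\varphi'(\psi_i)(\psi_i-\psi_j)$ and $\varphi(\psi_i)\ge\varphi'(\psi_i)\psi_i$. As $Q$ is a Laplacian,
\[
\big[(I+Q)\varphi(\psi)\big]_i\ge\varphi'(\psi_i)\big[(I+Q)\psi\big]_i=\varphi'(\psi_i)\kappa_i^r\ge\kappa_i^{r+1}.
\]
Multiplying by $G\ge0$, we obtain
\[
\psi^{r+1}\le\varphi(\psi)\le\varphi(1+7\eta)\one=(1+6.5\eta+4\eta^2)\one\le(1+7\eta)\one .
\]
This completes the induction.

Since $\one^TG=\one^T$, we have $\sum_i\kappa_i^r=\one^T\psi^r\le2N$. In round $r$, the commands therefore have norm at most $2Nb_r\le Nb_m$. In the same way, Lemma~\ref{lm:compare} and \eqref{eq:induction} give $\|z\|\le e^{\eta H}\one^T\bar z\le2Nb_r$.

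\emph{Step 3: the gains are small enough.}
By \eqref{eq:gain} and \eqref{eq:induction}, $Gd\le g\one$. The nonnegative matrix $GD$ has row sums at most $g$, so its spectral radius is at most $g$. It is similar to $G^{1/2}DG^{1/2}$, and hence $D\preceq g(I+Q)$.

\emph{Step 4: the gains are large enough.}
Fix a pinned node $i$, and let $n_i$ be the number of rounds in which it halves its weight. Then $(1+\eta)^{m-n_i}2^{-n_i}=\kappa_i^m\le2N$. By \eqref{eq:calhyp},
\[
n_i\ge\frac{m\ln(1+\eta)-\ln(2N)}{\ln(2+2\eta)}\ge\frac{\eta m}2 .
\]
Let $\tilde\kappa$ be the average of the vectors $\kappa^r$ over these $n_i$ rounds, and let $\tilde\psi=G\tilde\kappa$. From \eqref{eq:gain}, \eqref{eq:induction} and \eqref{eq:reading},
\[
\tilde\kappa\le\eta d,\qquad\tilde\psi\le(1+7\eta)\one,\qquad\tilde\psi_i\ge1-4\eta .
\]
Thus $(I+Q+D)\tilde\psi=\tilde\kappa+D\tilde\psi\le(1+8\eta)d$. With $R=(I+Q+D)^{-1}\ge0$, this gives
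\[
(Rd)_i\ge\frac{1-4\eta}{1+8\eta}\ge1-12\eta .
\]
Finally, $R(\one+d)=\one$, so $(R\one)_i\le12\eta$. This holds for every pinned node, and Lemma~\ref{lm:coercive} applies.
\end{proof}

The weights $\kappa^r$ need not converge, and the rounds selected in Step~4 depend on the node. Averaging produces one gain vector that serves all nodes.

We next show that \eqref{eq:good} suffices for regulation. An impulse can be far larger than the state of the node that receives it, so the usual Lyapunov function may increase greatly at a jump. We therefore separate the short-lived response to the impulses from the rest of the motion and bound it in $L^2$.

\begin{lemma}\label{lm:regulation}
Suppose all pinned nodes regulate from time $s\ge0$ on, with gains satisfying \eqref{eq:good}, and no earlier command is pending. Put $E=\|z(s)\|+\sqrt{gN/(2\beta)}$. Then $\|z\|_{L^2(s,\infty)}\le CE$, and every command has norm at most $C\sqrt N E$.
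\end{lemma}

\begin{proof}
Fix a finite horizon $t_f>s$. Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(s,t_f)$, and put $\|v\|_M=\|M^{1/2}v\|_2$. Let $K_a$ denote causal convolution with $e^{-at}$, which has $L^2$ gain at most $1/a$. Signals are taken to be zero before $s$. All operators below are causal, so bounds on their transfer functions apply on $(s,t_f)$. Define $q=K_1z$ at all nodes, and set
\[
\omega_i(t)=\|q_i(t)\|+e^{-\beta t},\qquad\Omega=\|\omega\|_D,\qquad\theta=\sqrt{gh}=\eta^{3/2}/10 .
\]
Testing the first inequality in \eqref{eq:good} with $\one$ gives $\sum_id_i\le gN$. Hence
\begin{equation}\label{eq:Omega}
\Omega\le\|q\|_D+E .
\end{equation}

\emph{Step 1: the implementation error.}
Fix a pinned node $i$. Let $t_k$ be its event times and $s_k\in[t_k,t_k+h]$ the execution times, and put $\rho_k=e^{\beta(s_k-t_k)}$. Let $I_i(t)=\int_{t_{k-1}}^tq_i$ for $t\in(t_{k-1},t_k]$, and let $v_k=I_i(t_k)$. The trigger \eqref{eq:trigger} implies
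\begin{equation}\label{eq:acc}
\|I_i(t)\|\le\int_{t-h}^t\omega_i .
\end{equation}
Indeed, this is immediate for $t\le t_{k-1}+h$, and at later times $\|I_i(t)\|\le he^{-\beta t}$.

The input applied to $z_i$ is $-d_iq_i\,dt+d_i\nu_i$, where
\[
\nu_i=q_i\,dt-\sum_k\rho_kv_k\delta_{s_k}=dI_i+\sum_kv_k(\delta_{t_k}-\rho_k\delta_{s_k}).
\]
The transfer function $\zeta/(\zeta+1)$ has gain one, so $\|K_1dI_i\|_2\le\|I_i\|_2\le h\|\omega_i\|_2$. Almost everywhere,
\[
|K_1(\delta_{t_k}-\rho_k\delta_{s_k})|\le 1_{(t_k,t_k+h]}+\tfrac32h\,K_1\delta_{t_k}.
\]
Multiply by $\|v_k\|$ and sum over $k$, using \eqref{eq:acc} and $t_{k+1}-t_k\ge h$. The first terms have total $L^2$ norm at most $h\|\omega_i\|_2$. The sum of the second terms is pointwise at most $2hK_1\omega_i$. Consequently,
\begin{equation}\label{eq:nu}
\|K_1\nu\|_D\le4h\Omega .
\end{equation}

Let $\mu_i$ be the total variation measure of $\nu_i$ on $[s,t_f]$, and let $a=1/(4h)$. Since $\rho_ke^{2ah}\le2$, inequality \eqref{eq:acc} also gives
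\begin{equation}\label{eq:mu}
K_a\mu_i\le3K_a\big(\omega_i1_{[s,t_f]}\big)\qquad\text{on }[s,\infty).
\end{equation}
At the unpinned nodes we set $\nu_i=0$ and $\mu_i=0$.

\emph{Step 2: the response to this error.}
Let $\xi$ solve $\dot\xi=-(I+Q)\xi+D\nu$ from zero initial data, and let $\pi=K_1\xi$. We claim that
\begin{equation}\label{eq:ripple}
\|\pi\|_D\le4\theta^2\Omega,\qquad\|\xi\|_2\le7\theta\Omega .
\end{equation}
By \eqref{eq:good}, $\|D^{1/2}(\zeta I+I+Q)^{-1}D^{1/2}\|\le g$ for $\operatorname{Re}\zeta\ge0$. The first bound now follows from \eqref{eq:nu}.

For the second, put $B=(1+a)I+Q$. The resolvent identity gives $\xi=\xi'+\xi''$. Here $\xi'$ solves $\dot\xi'=-B\xi'+D\nu$ from zero initial data, and $\xi''$ is obtained from $D^{1/2}K_1\nu$ through the transfer function
\[
a\,(\zeta+1)(\zeta I+I+Q)^{-1}(\zeta I+B)^{-1}D^{1/2}.
\]
Its norm is at most $a\sqrt g\,\sup_{r>0}\sqrt r/(r+a)=\sqrt{ga}/2$. By \eqref{eq:nu}, $\|\xi''\|_2\le\theta\Omega$.

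To estimate $\xi'$ we use positivity. Entrywise,
\[
|\xi'(t)|\le\int_{[s,t]}e^{-(t-r)B}D\mu(dr),\qquad
B^{-1}e^{-rB}=\int_r^\infty e^{-at}e^{-t}S(t)\,dt\le e^{-ar}G\quad(r\ge0).
\]
Squaring the first bound and integrating its right side over $[s,\infty)$ yields
\begin{align*}
\|\xi'\|_2^2&\le\frac12\iint\mu(dr)^TDB^{-1}e^{-|r-r'|B}D\,\mu(dr')\\
&\le\frac12\iint e^{-a|r-r'|}\mu(dr)^TDGD\,\mu(dr')
=a\int_s^\infty(K_a\mu)^TDGD\,(K_a\mu)\,dt .
\end{align*}
By \eqref{eq:good}, $DGD\preceq gD$. With \eqref{eq:mu}, this gives $\|\xi'\|_2^2\le9g\Omega^2/a=36\theta^2\Omega^2$, which proves \eqref{eq:ripple}.

\emph{Step 3: the remaining motion.}
Put $y=z-\xi$, $p=q-\pi$ and $w=F(t,z)$. Then $y$ has no jumps, $y(s)=z(s)$, $p(s)=0$, and
\begin{equation}\label{eq:yp}
\dot y=-Qy-Dp+w+\xi-D\pi,\qquad\dot p=y-p .
\end{equation}
Define
\[
X=\|p\|_{Q+D},\qquad Y=\|y\|_2,\qquad Z=\|\dot p\|_{I+Q},\qquad W=X+E .
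\]
By \eqref{eq:Omega} and \eqref{eq:ripple}, $\Omega\le W+4\theta^2\Omega$. Hence
\begin{equation}\label{eq:small}
\Omega\le2W,\qquad\|\xi\|_2\le14\theta W,\qquad\|\pi\|_D\le8\theta^2W .
\end{equation}

Eliminating $y$ from \eqref{eq:yp} gives
\[
\ddot p+(I+Q)\dot p+(Q+D)p=w+\xi-D\pi .
\]
Take the inner product with $\dot p$ and use $\|\dot p\|_D\le\sqrt gZ$ to get
\[
Z^2\le\tfrac12E^2+Z\big(\|w\|_2+\|\xi\|_2+\sqrt g\|\pi\|_D\big).
\]
Since $\|w\|_2\le\eta(Y+\|\xi\|_2)$ and $8\sqrt g\,\theta\le0.14$, it follows that $Z\le E+\eta Y+15\theta W$. On the other hand, $y=p+\dot p$ and \eqref{eq:good} give $Y\le X/\sqrt{\lambda_*}+Z$. Combining these bounds with $15\theta\le\eta/2$ and \eqref{eq:lambda}, we obtain
\begin{equation}\label{eq:YZ}
Y\le\frac{1+2\eta}{\sqrt{\lambda_*}}\,W,\qquad Z\le2W .
\end{equation}

Next, integrate the derivative of $\frac12(y^Ty+p^TDp)$ along \eqref{eq:yp}:
\[
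\|y\|_Q^2+\|p\|_D^2\le\tfrac12E^2+\langle y,w+\xi\rangle-\langle y,D\pi\rangle .
\]
The left side is at least $X^2$, because $p=K_1y$. Comparing $F(t,z)$ with $F(t,y)$ gives $\langle y,w\rangle\le\bar\gamma Y^2+\eta Y\|\xi\|_2$. Also, $\|y\|_D\le X+\sqrt gZ$. By \eqref{eq:small}, \eqref{eq:YZ} and $\bar\gamma=\lambda_*-10\eta^2$,
\[
X^2\le\tfrac12E^2+\Big[(1+2\eta)^2-\frac{10\eta^2}{\lambda_*}+\frac{15\theta}{\sqrt{\lambda_*}}+8\theta^2(1+2\sqrt g)\Big]W^2 .
\]
We have
\[
\frac{15\theta}{\sqrt{\lambda_*}}\le\frac{\eta^2}{\lambda_*}+0.6\eta,\qquad 8\theta^2(1+2\sqrt g)\le\eta^2,\qquad\frac{\eta^2}{\lambda_*}\ge\eta .
\]
The bracket is therefore at most $1-3\eta$. Thus $X\le E+(1-\frac32\eta)(X+E)$, and so $X\le2E/\eta$.

It follows that $\|z\|_2\le Y+\|\xi\|_2\le CE$. By \eqref{eq:acc}, a command issued by time $t_f$ has norm at most $d_i\sqrt h\,\|\omega_i\|_2\le\sqrt{gNh}\,\Omega\le C\sqrt NE$. Neither bound depends on $t_f$.
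\end{proof}

We record the combined effect of Lemmas~\ref{lm:calibration} and~\ref{lm:regulation}. Suppose a calibration as in Lemma~\ref{lm:calibration}, with $b_0\ge1$, is followed by uninterrupted regulation. Then, from the start $s$ of that calibration on,
\begin{equation}\label{eq:success}
\int_t^{t+1}\|z\|\le CN^2b_m\quad(t\ge s),\qquad\text{and all commands have norm at most }CN^2b_m .
\end{equation}

Before a successful calibration, the nodes may be at different levels and may hold unsuitable gains. The last lemma shows that the whole state is still controlled by what the pinned nodes see and do. It plays the role of \cite[Lemma~1]{ASZ}.

\begin{lemma}\label{lm:apriori}
Let $k\ge0$ be an integer, $0\le t\le k+3$ and $\Theta\ge1$. Suppose that $M_i(k')\le\Theta$ for all $i\le l$ and $1\le k'\le k$. Suppose also that the commands of each node are at least $h$ apart, and that those executed up to time $t$ have norm at most $\Theta$. Then
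\[
\|z(t)\|\le2\|z(0)\|+CN^2\Theta .
\]
\end{lemma}

\begin{proof}
Let $D_0$ be diagonal, with entries $N/\eta$ at the pinned nodes and zero elsewhere. The vector $v=(I+Q+D_0)^{-1}\one$ is nonnegative and satisfies $\one^T(I+D_0)v=N$. Hence $v_i\le\eta$ for $i\le l$, and Lemma~\ref{lm:coercive} gives $Q+D_0\succeq\lambda_*I$. Between jumps, almost everywhere,
\[
\frac{d}{dt}\|z\|\le-10\eta^2\|z\|+\frac N\eta\sum_{i\le l}\|z_i\| .
\]
The norms of the jumps in any unit interval add up to at most $CN\Theta$. Summing a geometric series gives $\|z\|\le\|z(0)\|+CN^2\Theta$ up to time $\min\{t,k\}$. On the remaining interval, of length at most $3$, use $\frac d{dt}\|z\|\le\eta\|z\|$ and the same bound on the jumps.
\end{proof}

To state the main theorem, define
\[
\sigma=\min_{i,j\le l}\int_0^{1/2}S(t)_{ij}\,dt,\qquad\chi=2+N+\frac1\sigma+\frac{\|x(0)\|}{\alpha}.
\]
The number $\sigma$ measures how strongly an impulse at one pinned node is felt at the others. It is positive because the graph is connected. The controller knows neither $\sigma$ nor $\chi$.

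\begin{theorem}\label{thm:main}
Let the connected undirected network \eqref{eq:network} satisfy Assumptions~\ref{as:f} and~\ref{as:pin}. Let every pinned node run the controller of Section~\ref{Sec2}, starting at level $0$ at time $0$. Then, for every initial state and every choice of delays in $[0,\tau]$, where $\tau=c_0\varepsilon^6/L$, the following hold in the original time scale, with $C$ depending only on $\varepsilon$.
\begin{enumerate}[label=(\roman*)]
\item $\|x(t)\|\le\alpha\chi^Ce^{-\varepsilon Lt/2}$ for all $t\ge0$.
\item If $\|x(0)\|\le\alpha$, then $\sup_{t\ge0}\|x(t)\|\le\alpha\chi^C(\|x(0)\|/\alpha)^{\varepsilon/4}$. Together with (i), this makes the trivial solution globally asymptotically stable.
\item The inter-event times of each pinned node are at least $\tau$, so there is no Zeno behavior.
\item Each pinned node changes level at most $C\ln\ln\chi$ times, and calibrates for a total time of at most $CL^{-1}\ln\chi$.
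\end{enumerate}
\end{theorem}

\begin{proof}
Statement (iii) holds by construction. Let $j$ be the least even integer with $\Theta:=\Theta_j\ge\chi^{C_1}$. Since $\chi\ge3$, we can choose $C_1$, depending only on $\varepsilon$, so that
\begin{equation}\label{eq:large}
\Theta\ge2\|z(0)\|+CN^2,\qquad\Theta\ge1/\sigma,\qquad5^{j}\ge\frac2\eta\ln(2N),
\end{equation}
where $C$ is the largest of the constants in \eqref{eq:success}, in Lemma~\ref{lm:apriori}, and in the jump bound in its proof. Note also that $\Theta\ge\varrho\ge200$.

We claim that no node ever exceeds level $j+2$. There is nothing to prove if no node exceeds level $j$. Otherwise, let $k\ge1$ be the first time at which one does.

\emph{Some node sends a beacon.}
We have $M_i(k')\le\Theta$ for all $i\le l$ and $k'\le k-1$. Every command issued at a level at most $j$ has norm at most $\Theta$. Lemma~\ref{lm:apriori} and \eqref{eq:large} give $\|z\|\le\Theta^2$ on $[0,k+h]$. Hence $M_i(k)\le\Theta_{j+1}$ for all $i$, and the nodes that exceed level $j$ at time $k$ enter the odd level $j+1$. At time $k+h$ they command $\Theta^{10}\ee$. All other commands issued up to time $k+1$ have norm at most $\Theta$.

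\emph{Every pinned node detects it.}
Apply Lemma~\ref{lm:compare} on $[k+h,k+1]$, and let $\bar z^{\,\mathrm b}$ be the part of $\bar z$ due to these beacons. They all point in the direction $\ee$, so their contribution to $\hat z_i$ is exactly $\bar z_i^{\,\mathrm b}\ee$. The initial state and the other jumps contribute at most $\Theta^2+CN\Theta\le2\Theta^2$ to each entry of $\bar z$. Thus
\[
\|z_i(t)\|\ge(2-e^\eta)\bar z_i^{\,\mathrm b}(t)-2e^\eta\Theta^2\ge\tfrac12\bar z_i^{\,\mathrm b}(t)-3\Theta^2 .
\]
The beacons are executed by time $k+2h\le k+1/2$. Therefore, for every $i\le l$,
\[
M_i(k+1)\ge\tfrac12\sigma\Theta^{10}-3\Theta^2>\Theta^5=\Theta_{j+1}.
\]
Lemma~\ref{lm:apriori}, with $\Theta^{10}$ in place of $\Theta$, gives $M_i(k+1)\le\Theta^{11}\le\Theta_{j+2}$. All pinned nodes thus enter level $j+2$ at time $k+1$.

\emph{The ensuing calibration is the last.}
All pinned nodes start calibrating at $s=k+1+h$, with
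\[
b_0=\Theta^{15},\qquad m=5^{j+1},\qquad b_m=\Theta^{20}.
\]
No earlier command is pending. By Lemma~\ref{lm:apriori}, $\|z\|\le\Theta^{11}\le\eta b_0$ up to time $s$. With \eqref{eq:large}, this verifies \eqref{eq:calhyp}.

Consider the continuation in which no command is discarded and no level changes. By \eqref{eq:success}, all its commands and all its later values of $M_i$ are at most $\Theta^{11}+\Theta^{21}\le\Theta^{25}=\Theta_{j+2}$. The supervisor never intervenes along this continuation, so it is the actual solution. The claim follows.

\emph{Conclusion.}
By the claim, all values $M_i(k)$ and all commands are at most $\Theta^{25}$. Lemma~\ref{lm:apriori} gives $\|z(t)\|\le\Theta^{26}$ for all $t$. Minimality of $j$ gives $\Theta\le\max\{\varrho,\chi^{25C_1}\}$. Since $\beta/T=\varepsilon L/2$, this proves (i). It also shows that $5^j\le C\ln\chi$. A node changes level at most $j+2$ times and performs at most $5^{j+2}$ calibration rounds, which proves (iv).

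For (ii), the zero state remains zero, so let $0<\|z(0)\|\le1$ and put $t_1=\eta^{-1}\ln(1/\|z(0)\|)$. On $[0,t_1]$, all nodes remain at level $0$ and $\|z(t)\|\le e^{\eta t}\|z(0)\|\le1$. Hence $e^{-\beta t}\|z(t)\|\le e^{-\beta t_1}$ on this interval. For $t\ge t_1$, statement (i) gives $e^{-\beta t}\|z(t)\|\le\chi^Ce^{-\beta t_1}$. Finally, $e^{-\beta t_1}=\|z(0)\|^{\varepsilon/4}$.
\end{proof}

The number $\sigma$ can be very small when two pinned nodes are far apart or weakly connected. It enters only because the nodes must agree on when to calibrate and with which parameters. Rough prior bounds remove it.

\begin{theorem}\label{thm:known}
Let the network \eqref{eq:network} satisfy Assumptions~\ref{as:f} and~\ref{as:pin}. Suppose that $N\le\bar N$ and $\|x_i(0)\|\le\alpha$ for all $i=1,\dots,N$. Let every pinned node calibrate from time $0$ with $b_0=1/\eta$ and $m=\lceil2\eta^{-1}\ln(2\bar N)\rceil$, and then regulate without supervision. Then, for all delays in $[0,\tau]$, calibration ends by time $CL^{-1}\ln(2\bar N)$, the inter-event times of each node are at least $\tau$, and
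\[
\|x(t)\|\le\alpha(2\bar N)^Ce^{-\varepsilon Lt/2},\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
We have $G|z(0)|\le\one=\eta b_0\one$, so \eqref{eq:calhyp} holds. Calibration lasts $mHT$ in the original time scale, and $b_m\le(2\bar N)^C$. The estimate follows from \eqref{eq:success} and Lemma~\ref{lm:apriori}.
\end{proof}

It remains to compare \eqref{eq:tau} with what a fully informed controller can achieve. The following adversary argument is in the spirit of the limits of feedback surveyed in \cite{Guo}. We need only its order of magnitude.

\begin{proposition}\label{prop:lower}
Fix a network of the form \eqref{eq:network}, a pinning set, and a constant actuation delay $\tau_1\ge4/L$. Consider any deterministic causal controller that issues finitely many impulses in each bounded interval. It may know $A$ and $c$ and measure the whole state. If $\sum_i\ee^Tx_i(0)\ne0$, there is a piecewise constant function $\ell$ with $|\ell|\le L$ such that $x(t)\not\to0$ when $f_i(t,x)=\ell(t)x$ for all $i$.
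\end{proposition}

\begin{proof}
The scalar $\phi=\sum_i\ee^Tx_i$ satisfies $\dot\phi=\ell\phi$ between impulses. Divide time into blocks of length $\tau_1/2$. At the start of a block, the impulses executed in that block and the next have already been decided.

On block $k$, let $\phi^0$ be the continuation with $\ell=0$, and let $V_k$ be the integral of $|\phi^0|$ over the block. Then $V_0>0$. Let $\phi^\pm$ be the continuations with $\ell=\pm L\operatorname{sgn}\phi^\pm$. The sign of $\phi^\pm$ is constant between impulses, so these choices are piecewise constant. Since $\phi^-\le\phi^0\le\phi^+$,
\[
\frac d{dt}(\phi^+-\phi^-)=L(|\phi^+|+|\phi^-|)\ge L|\phi^0| .
\]
The two resulting candidates for $\phi^0$ on block $k+1$ therefore differ by a constant that is at least $LV_k$. For one of them, $V_{k+1}\ge(L\tau_1/4)V_k\ge V_k$. We make this choice in every block.

Along the resulting solution, $V_k$ is at most $1+L\tau_1/2$ times the integral of $|\phi|$ over block $k$. Hence $\phi(t)\not\to0$.
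\end{proof}

These node dynamics satisfy Assumption~\ref{as:f} with $\gamma=L$, and Assumption~\ref{as:pin} holds once $c$ is large enough. For fixed $\varepsilon$, the delay bound of Theorem~\ref{thm:main} therefore has the best possible order over the class of systems considered.

\section{An Example}\label{Sec4}

The following example can be treated in closed form. Take a star with $N\ge3$ nodes and unit weights. Pin the hub, labelled $1$, and one leaf, labelled $2$. Let $\gamma=L$ and $c=2L$. Then $A_{22}=-I$ and $\Lambda=-LI$, so Assumption~\ref{as:pin} holds with $\varepsilon=1$ for every $N$. The bound \eqref{eq:old} is less than $1/(4L(N-1))$, whereas Theorem~\ref{thm:main} allows delays up to $c_0/L$ for all $N$.

Here $Q$ is $\eta=1/100$ times the Laplacian of the star. We have $S(t)_{12}=(1-e^{-\eta Nt})/N$ and $S(t)_{ii}\ge1/N$, so $1/\sigma\le300N$. If $\|x_i(0)\|\le\alpha$ for all $i$, then $\chi=O(N)$. The controller of Theorem~\ref{thm:main} thus calibrates for a total time $O(L^{-1}\ln N)$, and its transient is polynomial in $N$.

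The two pinned nodes run the same program but reach very different gains. Testing the first inequality in \eqref{eq:good} with $e_2$ and the second with $\one$ shows that, after a successful calibration,
\[
d_2\le(1+\eta)g,\qquad d_1+d_2\ge\lambda_*N .
\]
The gain of the leaf stays bounded as $N$ grows, while the gain of the hub is of order $N$.

A transient that grows as a power of $N$ cannot be avoided. Let $f_i(t,x)=Lx$ and $x_i(0)=\alpha\ee$, and consider any stabilizing impulsive controller whose inter-event times at each node are at least $\tau$. The vector $e^{-Lt}\sum_ix_i(t)$ is constant between impulses and must tend to zero. If $v_{\max}$ is the supremum of the impulse norms, then
\[
N\alpha\le\frac{2v_{\max}}{1-e^{-L\tau}} .
\]
On at least one side of a jump, the norm of the state is at least half the size of the jump. Therefore
\[
\sup_{t\ge0}\|x(t)\|\ge\tfrac14\big(1-e^{-L\tau}\big)\sqrt N\,\|x(0)\| .
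\]

\section{Conclusion}\label{Sec5}

For connected undirected networks with identity inner coupling and Lipschitz nodes, a fixed margin in the spectral pinning condition suffices for stabilization by identical event-triggered impulsive controllers that know nothing about the graph. The admissible actuation delay and the minimum inter-event time do not depend on the network, and the delay bound is within a constant factor, depending on the margin, of the limit for centralized control. The proof rests on two facts: the inequalities \eqref{eq:good} guarantee tolerance to delay, and the nodes can satisfy them by observing their own responses to simultaneous probes.

The constant $c_0$ and the transient bounds are too conservative for numerical design, and we do not claim that the power $\varepsilon^6$ is sharp. The analysis also assumes a common clock, exact measurements and impulses of unrestricted size. It would be useful to relax these assumptions, to treat general inner coupling and directed graphs, and to decide whether $\sigma$ can be removed from the transient bound without prior information.

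\end{document}
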